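# THE RATE OF CONVERGENCE OF THE FORWARD ALGORITHM FOR OPTIMAL STOPPING WITH A LOOK-AHEAD WINDOW

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward improvement iteration treats the stopping problem for $g(Z_n)$, with $(Z_n)_n$ a homogeneous Markov sequence, by repeatedly shrinking a candidate stopping set. We study the version whose comparisons look up to $w$ periods ahead; $w=1$ is Irle's algorithm. Suppose that the value is finite and is the limit of the finite-horizon values. Then the algorithm yields an optimal rule whenever one exists. In that case, for $g\ge 0$, the $k$th rule earns at least $1-\varepsilon$ times the best expected pay-off attainable within $N\ge2$ periods, as soon as $k$ exceeds a universal multiple of
$$(N/w)\log N+\log^4N+\varepsilon^{-1}\log^3N .$$
No further condition on the chain or the pay-off is needed. Combined with the elementary bound of $N$ steps, this is sharp up to powers of $\log N$, for every window and every $\varepsilon\le 1/64$.

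*Keywords:* Optimal stopping; forward improvement iteration; rate of convergence

2020 Mathematics Subject Classification: Primary 60G40; 60J05

## 1. Introduction

Let $(Z_n)_{n\ge0}$ be a homogeneous Markov sequence on a measurable space $S$, with transition operator $Q$. We realize it on path space with the natural filtration $(\mathcal A_n)_n$. For a measurable $g\colon S\to\mathbb R$ put $g(Z_\infty)=\limsup g(Z_n)$. Stopping rules may take the value $\infty$. As in Irle (2006), we suppose throughout that, for every starting point $z$, each $g(Z_n)$ is integrable and $\mathrm E_z\,g(Z_\tau)$ exists for every rule $\tau$. Write
$$v(z)=\sup_\tau \mathrm E_z\,g(Z_\tau),\qquad v_N(z)=\sup_{\tau\le N}\mathrm E_z\,g(Z_\tau).$$
Backward induction gives $v_0=g$ and $v_{N+1}=\max\{g,Qv_N\}$.

For measurable $B\subseteq S$ let
$$\tau_l(B)=\inf\{n\ge l: Z_n\in B\},\qquad \tau(B)=\tau_0(B),\qquad h_B(z)=\mathrm E_z\,g(Z_{\tau(B)}).$$
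Fix a *window* $w\in\{1,2,\dots,\infty\}$ and define
$$B^*=\{z\in B:\ g(z)\ge \mathrm E_z\,g(Z_{\tau_l(B)})\text{ for all integers }1\le l\le w\}.$$
*Forward improvement iteration* (FII) produces the sets
$$B^0=S,\qquad B^{k+1}=(B^k)^*,\qquad F=\bigcap_kB^k .$$
We abbreviate $h_{B^k}$ to $h_k$. Building on Irle (1980), Irle (2006, Theorem 2) obtained the following result.

**Theorem 1.** (Irle.) *Let $w=1$. Suppose that $\mathrm E_z\,g(Z_{\sigma_n})\to \mathrm E_z\,g(Z_\sigma)$ for all $z$ whenever stopping rules $\sigma_n$ increase to $\sigma$. Then $h_k\uparrow h_F=v$.*

Windows were introduced by Kolodko and Schoenmakers (2006) for a finite horizon; see also Bender and Schoenmakers (2006). Christensen *et al.* (2021) extended Theorem 1 to finite windows on countable state spaces, under the same continuity hypothesis, and observed numerically that larger windows save iterations. Dekker *et al.* (2023) give another infinite-horizon extension, and Miclo and Villeneuve (2021) treat continuous-time chains. Closely related methods are due to Sonin (1999) and Presman (2011).

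To our knowledge, the only rates known for these iterations on a general chain are those inherited from backward induction. They give $N$ steps for horizon $N$, and an error of order $\alpha^k$ under a discount factor $\alpha$; see Scherrer (2013) for such bounds on policy iteration. For PageRank on undirected graphs, which is a reversible setting, Cui *et al.* (2026) show that a related method needs only about the square root of the effective horizon.

Chen and Goldberg (2018, Section 1.1) point out that iterations such as that of Kolodko and Schoenmakers appear accurate after a few steps, but have no guarantee to this effect. They construct a different, dual expansion, with absolute error at most $1/(k+1)$ for pay-offs in $[0,1]$. Their relative error bounds involve second moments.

The purpose of this paper is to prove such a guarantee for FII itself. In Section 2 we weaken the hypothesis of Theorem 1, for problems with finite value, and add a rate to its conclusion. Under our hypotheses, with $g\ge0$ and $w\ge N$, the relative shortfall of $h_k$ against $v_N$ is $O(k^{-1}\log^4N)$, with a universal constant. Section 3 contains applications. Section 4 shows that our bounds are sharp up to logarithmic factors. In particular, a long window is necessary: for $w=1$ the worst case is exactly $N$ steps.

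## 2. Markovian stopping problems

We use two conditions:

**(A)** $v(z)=\lim_N v_N(z)<\infty$ for all $z$.

**(O)** For every $z$, some stopping rule attains $v(z)$.

If $g$ is bounded below, (A) only says that $v$ is finite; see Remark 2. Errors will be measured against the spread
$$s_N(z)=v_N(z)-\min_{n\le N}\mathrm E_z\,g(Z_n),$$
which is at most $v_N(z)$ when $g\ge0$. We read $N/\infty$ as $0$.

**Theorem 2.** *Assume (A), and let $w$ be any window. Then $\tau(F)$ is optimal for all starting points if and only if (O) holds. In that case:*

(i) *$h_0\le h_1\le\cdots\uparrow h_F$, and $h_k\ge v_k$ for all $k$;*

(ii) *$h_F=v$ and $F=\{g=v\}$;*

(iii) *for $N\ge2$, $\varepsilon>0$ and $L=1+\lceil\log_2N\rceil$,*
$$h_k\ \ge\ v_N-\varepsilon s_N\qquad\text{whenever}\qquad k\ \ge\ \frac{4LN}{w}+16L^4+\frac{24L^3}{\varepsilon}.$$

The main assertion is (iii). The algorithm does not know $N$, so (iii) holds for all horizons at once.

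To prove it, we split the drift of an auxiliary value process into gains and losses. Each step of FII moves the gains backwards in time, where they may cancel against losses. This resembles the filling scheme of Chacon and Ornstein (1960). A gain that survives many steps must have been hidden by losses in many comparisons. We shall select a fixed proportion of these comparisons in such a way that each loss is used only $O(\log^3N)$ times. The selection rests on a deterministic lemma.

Let $\mathbb T=\{0,\dots,N-1\}$, $J=\lceil\log_2N\rceil$ and $d=J(J+1)$. Suppose that each $t\in\mathbb T$ has a *level* $\rho(t)\in\{0,1,\dots,\infty\}$. Let
$$\pi(t)=\max\{t'<t:\rho(t')>\rho(t)\},$$
when there is such a $t'$. A *staircase of length $m$* is a sequence $t_0>\dots>t_m$ with $t_{j+1}=\pi(t_j)$ and $\rho(t_j)=\rho(t_0)+j<\infty$.

Cut $\mathbb T$ into consecutive *cells* of $w$ points, the last one possibly shorter. A *dyadic interval* is a set $I=\{i2^b,\dots,(i+1)2^b-1\}\subseteq\mathbb T$ with $0\le b<J$. For such an interval put
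$$\rho(I)=\max_{t\in I}\rho(t),\qquad I^+=\{t\in\mathbb T:\ 0<t-\max I\le2|I|\}.$$
A given $t$ belongs to $I^+$ for at most two intervals of each length, hence for at most $2J$ intervals.

Call $t$ *marked* if $\pi(t)$ exists, lies in the same cell as $t$, and some dyadic interval $I$ satisfies
$$t,\pi(t)\in I^+,\qquad \rho(t)<\rho(I)\le\rho(t)+d. \tag{1}$$
Whether $t$ is marked depends only on $\rho(0),\dots,\rho(t)$.

**Lemma 1.** *In a staircase whose length $m$ is a multiple of $d$, at least $m/2-N/w$ of the points $t_0,\dots,t_{m-1}$ are marked.*

*Proof.* At most $N/w$ of the pairs $t_j,t_{j+1}$ are separated by a cell boundary. Splitting the staircase into pieces, it is therefore enough to show that in a staircase $t_0>\dots>t_d$ at least $d/2$ of the points $t_0,\dots,t_{d-1}$ satisfy (1) for some $I$.

Put $t_j$, $j<d$, into class $a\in\{0,\dots,J-1\}$ if $2^a\le t_j-t_d<2^{a+1}$. Let $c$ be the smallest member of a nonempty class $a$. Its other members satisfy $1\le t_j-c<2^a$. Divide the class into the subclass $\{c\}$ and the subclasses given by
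$$2^b\le t_j-c<2^{b+1},\qquad 0\le b<a.$$
Altogether there are at most $\sum_{a<J}(a+1)=d/2$ subclasses, each consisting of consecutive members of the staircase. So $t_j$ and $t_{j+1}$ share a subclass for at least $d/2$ indices $j$.

Take such a $j$, with its $a$, $b$ and $c$, and let $I$ be the dyadic interval of length $2^b$ containing $c$. Then
$$t_d\le c-2^a<\min I,\qquad \max I<c+2^b\le t_{j+1}<t_j<c+2^{b+1}\le\max I+2|I|.$$
Hence $I\subseteq\mathbb T$ and $t_j,t_{j+1}\in I^+$. Also $\rho(I)\ge\rho(c)>\rho(t_j)$. Finally, by the definition of $\pi$, every point of $(t_d,t_0]$ has level less than $\rho(t_0)+d$. Thus $\rho(I)\le\rho(t_j)+d$, and (1) holds. ∎

*Proof of Theorem 2.* The necessity of (O) is trivial, so we assume (O). Steps (a) and (b) use standard martingale arguments; compare Chow *et al.* (1971) for (a) and Kolodko and Schoenmakers (2006) for (b).

**(a) A comparison principle.** By (A) and monotone convergence, $v$ is measurable and $v=\max\{g,Qv\}$. So $v(Z_n)$ is an integrable supermartingale. Let $F^*=\{g=v\}$.

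Fix $z$, take a rule $\sigma$ that is optimal for $z$, and put $Y=g(Z_\sigma)$. This variable is integrable. On $\{\sigma\ge n\}$, freezing the first $n$ coordinates turns $\sigma-n$ into a stopping rule for the shifted path, so $\mathrm E_z(Y\mid\mathcal A_n)\le v(Z_n)$ there. It follows that
$$\mathrm E_z(Y\mid\mathcal A_n)\le v(Z_{n\wedge\sigma}).$$
The left side has mean $v(z)$ and the right side has mean at most $v(z)$, so they agree almost surely. Consequently $v(Z_{n\wedge\sigma})$ is a uniformly integrable martingale. Moreover, almost surely, $\tau(F^*)\le\sigma$, and $v(Z_n)\to g(Z_\infty)$ on $\{\sigma=\infty\}$.

We deduce that, for measurable $B\supseteq F^*$ and measurable $u$,
$$g\le u\le v,\quad u=g\text{ on }B,\quad u\le Qu\text{ off }B\qquad\Longrightarrow\qquad u\le h_B. \tag{2}$$
Indeed, $u(Z_{n\wedge\tau(B)})$ is a submartingale. Since $\tau(B)\le\sigma$, it is bounded above by the uniformly integrable sequence $v(Z_{n\wedge\tau(B)})$. Its upper limit is at most $g(Z_{\tau(B)})$, also on $\{\tau(B)=\infty\}$. Fatou's lemma gives (2).

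**(b) Proof of (i) and (ii).** Suppose that $B\supseteq F^*$ and $h_B\ge g$, as is the case for $B=S$. Then $g\le h_B\le v$, and the Markov property gives $\mathrm E_z\,g(Z_{\tau_l(B)})=Q^lh_B(z)$. In particular, $h_B=Qh_B$ off $B$. Put
$$u=\sup_{0\le l\le w}Q^lh_B .$$
We have $g\le u\le v$, so $B^*\supseteq F^*$. On $B^*$ we have $u=g$. Off $B^*$ the term $l=0$ can be omitted from the supremum, whence $u\le Qu$ there. By (2),
$$h_{B^*}\ge u\ge\max\{h_B,Qh_B\}.$$

Induction shows that $B^k\supseteq F^*$, that $h_k$ increases, and that $h_k\ge v_k$. By (A), $h_k\uparrow v$. On $F$ all $h_k$ equal $g$, so $F=F^*$. Applying (2) to $u=v$ and $B=F^*$ gives $h_F=v$.

**(c) Gains and losses.** Fix $z$ and $N$. Write $\mathrm E=\mathrm E_z$, $X_t=g(Z_t)$ and $s=s_N(z)$. We apply the terminology of Lemma 1 to the adapted levels
$$\rho(t)=\sup\{k:Z_t\in B^k\}.$$
For each $k$ set $U^k_N=X_N$ and, for $t<N$,
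$$C^k_t=\mathrm E(U^k_{t+1}\mid\mathcal A_t),\qquad U^k_t=\begin{cases}X_t,&\rho(t)\ge k,\\ \max\{X_t,C^k_t\},&\rho(t)<k.\end{cases}$$
This is the value process for horizon $N$ when stopping is compulsory in $B^k$. Since $h_k\ge g$, and $h_k=Qh_k$ off $B^k$, backward induction gives
$$X_t\le U^k_t\le U^{k+1}_t\le v_{N-t}(Z_t),\qquad U^k_t\le h_k(Z_t). \tag{3}$$

For $t\in\mathbb T$ define the gains and losses
$$r^k_t=(C^k_t-U^k_t)^+,\qquad a^k_t=(U^k_t-C^k_t)^+=(X_t-C^k_t)^+,$$
and put $R_k=\mathrm E\sum_t r^k_t$ and $A_k=\mathrm E\sum_t a^k_t$. By (3), $a^k_t$ is nonincreasing in $k$. We claim that
$$v_N(z)-h_k(z)\le R_k,\qquad A_k\le R_k+s,\qquad R_0\le Ns. \tag{4}$$
The first inequality holds because $\mathrm E X_\tau\le\mathrm E U^k_\tau\le U^k_0+R_k$ for $\tau\le N$. The second follows from $A_k-R_k=U^k_0-\mathrm EX_N$. For the third, note that
$$\mathrm E\,r^0_t=\mathrm E\max\{g,Qg\}(Z_t)-\mathrm EX_t\le s,$$
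since the first expectation on the right is the pay-off of a rule with values in $\{t,t+1\}$.

On $\{\rho(t)>k\}$, and for $1\le l\le\min\{w,N-t\}$, the definition of $B^{k+1}$ and (3) give
$$\mathrm E\Big(\sum_{i=t}^{t+l-1}(r^k_i-a^k_i)\Bigm|\mathcal A_t\Big)=\mathrm E(U^k_{t+l}\mid\mathcal A_t)-X_t\le Q^lh_k(Z_t)-g(Z_t)\le0. \tag{5}$$
Taking $l=1$ shows that $r^k_t=0$ if $\rho(t)>k$. By definition, $r_t^k=0$ also if $\rho(t)<k$. Therefore
$$r^k_t>0\quad\Longrightarrow\quad\rho(t)=k. \tag{6}$$

**(d) Gains move from $t$ to $\pi(t)$.** Let $D_t=U^{k+1}_t-U^k_t\ge0$. This vanishes if $t=N$ or $\rho(t)>k$. We have $X_t\le U^k_t$ and $C^{k+1}_t\le U^k_t+r^k_t+\mathrm E(D_{t+1}\mid\mathcal A_t)$, and so
$$D_t\le\mathbf 1\{\rho(t)\le k\}\big(r^k_t+\mathrm E(D_{t+1}\mid\mathcal A_t)\big).$$
On $\{\rho(t)>k\}$ we have $C^k_t\le X_t=U^{k+1}_t$, hence $r^{k+1}_t\le\mathrm E(D_{t+1}\mid\mathcal A_t)$. On the same event, a point $i>t$ of level $k$ has $\pi(i)=t$ exactly when $\rho\le k$ throughout $(t,i]$. Iterating the bound on $D$ and using (6), we obtain
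$$r^{k+1}_t\le M^k_t:=\mathrm E\Big(\sum_{t<i<N}r^k_i\,\mathbf 1\{\pi(i)=t\}\Bigm|\mathcal A_t\Big).$$
This also holds on $\{\rho(t)\le k\}$, where the left side is zero.

Let $\theta^k_t=r^{k+1}_t/M^k_t\in[0,1]$, with $0/0=0$. For every nonnegative adapted sequence $(c_t)$,
$$\mathrm E\sum_t r^{k+1}_tc_t=\mathrm E\sum_t r^k_t\,\theta^k_{\pi(t)}c_{\pi(t)}. \tag{7}$$
Here and below, a term containing an undefined value of $\pi$ is zero. The sequence $t\mapsto\theta^k_{\pi(t)}c_{\pi(t)}$ is again adapted, so (7) can be iterated.

**(e) Surviving gains are often marked.** Let $\chi_t$ be the indicator that $t$ is marked. It is $\mathcal A_t$-measurable. Fix $k$ and a positive multiple $m$ of $d$. Define adapted weights in $[0,1]$ by
$$W^m_t=1,\qquad W^j_t=\theta^{k+j}_{\pi(t)}W^{j+1}_{\pi(t)}\quad(0\le j<m).$$
Applying (7) $j$ times gives, for nonnegative adapted $(c_t)$,
$$\mathrm E\sum_t r^{k+j}_tW^j_tc_t=\mathrm E\sum_t r^k_tW^0_t\,c_{\pi^j(t)},\qquad0\le j\le m. \tag{8}$$
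In particular, $R_{k+m}=\mathrm E\sum_t r^k_tW^0_t$.

If $r^k_tW^0_t>0$, then $r^{k+j}_{\pi^j(t)}>0$ for all $j\le m$. By (6), the points $t,\pi(t),\dots,\pi^m(t)$ then form a staircase. Take $c=\chi$ in (8) and sum over $j<m$. Lemma 1 yields
$$\sum_{j\ge k}\mathrm E\sum_t r^j_t\chi_t\ \ge\ \Big(\frac m2-\frac Nw\Big)R_{k+m}. \tag{9}$$

**(f) Marked gains are offset by losses.** Fix $j\ge k$, a dyadic interval $I$, and a cell that meets $I^+$. Let $H$ be the intersection of this cell with $I^+$; it is an interval of at most $w$ points. Put
$$G=\{j<\rho(I)\le j+d\},\qquad \zeta=\inf\{t\in H:\rho(t)>j\}.$$
Since $I$ precedes $H$, we have $G\cap\{\zeta=t\}\in\mathcal A_t$ for $t\in H$. Apply (5) on this event, at level $j$ and with $l=\max H+1-t$. Summing over $t$ and using $a^j_t\le a^k_t$, we find that
$$\mathrm E\Big(\mathbf 1_G\sum_{t\in H,\ t\ge\zeta}r^j_t\Big)\le\mathrm E\Big(\mathbf 1_G\sum_{t\in H}a^k_t\Big). \tag{10}$$

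Now sum (10) over $j\ge k$, over $I$ and over the cells. If $t$ is marked and $r^j_t>0$, then by (1) and (6) this term occurs on the left for at least one choice of $I$ and of the cell, because $\zeta\le\pi(t)<t$ for that choice. On the right, for fixed $I$ the event $G$ occurs for at most $d$ values of $j$, and each $t$ lies in at most $2J$ of the sets $I^+$. Hence
$$\sum_{j\ge k}\mathrm E\sum_t r^j_t\chi_t\le2Jd\,A_k. \tag{11}$$

**(g) Proof of (iii).** Let $\Lambda=8Jd$. By (4), (9) and (11),
$$R_{k+m}\le\frac\Lambda m\,(R_k+s) \tag{12}$$
whenever $m$ is a positive multiple of $d$ with $m\ge4N/w$. Let $m_0$ and $m_1$ be the least multiples of $d$ with
$$m_0\ge\max\{4N/w,\,2\Lambda\},\qquad m_1\ge\max\{4N/w,\,3\Lambda/\varepsilon\}.$$
By (12), $R_{k+m_0}-s\le(R_k-s)/2$. Since $R_0\le Ns\le2^Js$, this gives $R_{Jm_0}\le2s$. One more application of (12) gives $R_{Jm_0+m_1}\le\varepsilon s$. As $L=J+1$,
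$$Jm_0+m_1\le J\Big(\frac{4N}w+2\Lambda\Big)+\frac{4N}w+\frac{3\Lambda}\varepsilon+d\le\frac{4LN}w+16L^4+\frac{24L^3}\varepsilon .$$
Assertion (iii) now follows from (4) and the monotonicity of $h_k$. ∎

**Remark 1.** For finite $v$, the hypothesis of Theorem 1 implies both of our conditions. Taking $\sigma_n=\tau\wedge n$ gives (A), and Theorem 1 itself gives (O). The converse fails. For simple symmetric random walk on $\mathbb Z$ with $g=\mathbf 1_{\{0\}}$, conditions (A) and (O) hold, but $\mathrm E_z\,g(Z_n)\to0$ while $g(Z_\infty)=1$. Unlike Theorem 2, Theorem 1 also allows infinite values.

**Remark 2.** Let $g$ be bounded below and $v$ finite. Then $\bar v=\lim v_N$ is a superharmonic majorant of $g$. The supermartingale $\bar v(Z_n)$ converges, and its limit is at least $g(Z_\infty)$. Optional sampling gives $v\le\bar v$, so (A) holds.

In general (A) cannot be dropped. Let the chain move from $1-2^n$, $n\ge0$, to the absorbing state $1$ or to $1-2^{n+1}$, with probability $\frac12$ each, and let $g(z)=z$. Waiting for absorption is optimal and earns $1$. However, $Qg=g$, so $F=S$ for every window.

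**Remark 3.** Irle (2006) allows any filtration for which $(Z_n)_n$ is Markov. This changes neither the value nor, when the value is finite, its attainability. Indeed, for a rule $\sigma$ of the larger filtration, $p_n=\mathrm P_z(\sigma\le n\mid Z_0,Z_1,\dots)$ depends only on $Z_0,\dots,Z_n$. The expected pay-off of $\sigma$ is the average over $x\in(0,1)$ of those of the rules $\inf\{n:p_n\ge x\}$.

**Corollary 1.** *Let $g\ge0$, let $v$ be finite, and assume (O). Then, for all $k\ge1$ and all integers $2\le N\le w$,*
$$h_k\ \ge\ \Big(1-\frac{30L^4}{k}\Big)v_N,\qquad L=1+\lceil\log_2N\rceil .$$

*Proof.* Condition (A) holds by Remark 2. Put $\varepsilon=30L^4/k$; we may assume that $\varepsilon\le1$. Since $L\ge2$,
$$4L+16L^4+24L^3/\varepsilon\le0.55k+0.4k\le k.$$
Apply Theorem 2(iii) and $s_N\le v_N$. ∎

With $w=\infty$ and a fixed relative accuracy, $k$ steps of FII thus match a number of steps of backward induction that is exponential in $k^{1/4}$.

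## 3. Applications

Time-dependent pay-offs are handled by passing to the space–time chain. In this section $L=1+\lceil\log_2N\rceil$, the window is at least $N$, and all implied constants are universal.

### 3.1. Finite horizon

Let $Y_0,\dots,Y_N$ have transition kernels that may depend on the whole past. Let the pay-off at time $n$ be a nonnegative function of $Y_0,\dots,Y_n$, with finite conditional expectations. The histories $Z_n=(Y_0,\dots,Y_{n\wedge N})$ form a homogeneous Markov sequence with $v=v_N$, and backward induction provides an optimal rule.

Here FII is the iteration of Kolodko and Schoenmakers (2006), started from immediate stopping. By Theorem 2, its relative error is at most $\varepsilon$ after $O(L^4+L^3/\varepsilon)$ steps. No boundedness, second moment or Markov assumption is placed on the original problem.

### 3.2. Linear costs

Consider $f(Z_n)-cn$, where $0\le f\le1$ and $0<c\le1$. The hypothesis of Theorem 1 holds by dominated and monotone convergence, so Remark 1 applies. From every state, $\tau(F)$ has mean at most $1/c$. Hence, by the Markov property, $\mathrm P_z(\tau(F)>j\lceil2/c\rceil)\le2^{-j}$.

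For $\varepsilon\le\frac12$ take $N=\lceil2/c\rceil\lceil\log_2(1/\varepsilon)\rceil$. Then $v-v_N\le\varepsilon$ and $s_N\le1+cN=O(\log(1/\varepsilon))$. Therefore $h_k\ge v-2\varepsilon$ after
$$O\big(L^4+L^3\varepsilon^{-1}\log(1/\varepsilon)\big)$$
steps. The cost $c$ enters only through its logarithm.

### 3.3. Discounting

Consider $\alpha^nf(Z_n)$, where $0\le f\le1$ and $0<\alpha<1$. Again Remark 1 applies. For $\varepsilon\le1/\mathrm e$ take $N=\lceil(1-\alpha)^{-1}\log(1/\varepsilon)\rceil$, so that $v-v_N\le\alpha^N\le\varepsilon$. Then $h_k\ge v-2\varepsilon$ after $O(L^4+L^3/\varepsilon)$ steps. For fixed $\varepsilon$ and $\alpha\uparrow1$, this is of order $\log^4(1/(1-\alpha))$, whereas the usual contraction bound is of order $1/(1-\alpha)$.

## 4. Worst-case studies

Let $K(N,w,\varepsilon)$ be the least $k$ such that $h_k\ge(1-\varepsilon)v_N$ in every problem with $g\ge0$ and finite $v$ that satisfies (O).

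**Theorem 3.** *For $N\ge2$, every window $w$ and $0<\varepsilon\le1/64$,*
$$\max\Big\{\frac Nw,\ \min\Big\{N,\frac{\log_2(2+\varepsilon N)}{256\,\varepsilon}\Big\}\Big\}\le K(N,w,\varepsilon)\le\min\Big\{N,\ \frac{4LN}w+16L^4+\frac{24L^3}\varepsilon\Big\},$$
*where $L=1+\lceil\log_2N\rceil$.*

The upper bound follows from Theorem 2 and Remark 2. The lower bound is proved by the next two examples. Both have finitely many states, pay-offs in $[0,1]$ and absorption within a bounded time, so (O) holds.

### 4.1. Examples

**Example 1.** Let the chain move from $i$ to $i+1$ on $\{0,\dots,N\}$, with $N$ absorbing, and let $g=\mathbf 1_{\{N\}}$. For finite $w$, induction gives
$$B^k=\{i:0\le i<N-kw\}\cup\{N\}.$$
So $h_k(0)=0$ for $k<N/w$, although $v_N(0)=1$.

**Example 2.** Here random delays prevent any look-ahead of fixed length from detecting a distant gain. Put
$$\eta=16\varepsilon,\qquad p=1+\lfloor\log_4(2+\varepsilon N)\rfloor,\qquad M=\min\{N,\lfloor p/(4\eta)\rfloor\}.$$
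Since $p/(4\eta)\ge1$, we have $M\ge\min\{N,\log_2(2+\varepsilon N)/(256\varepsilon)\}$. We also have $M2^{p-1}\le N$. This is clear for $p=1$. For $p\ge2$ we have $\varepsilon N\ge2$, and so
$$M2^{p-1}\le\frac{4^{p-1}}{64\varepsilon}\le\frac{2+\varepsilon N}{64\varepsilon}\le N .$$

The states are *nodes* $(i,b)$ with index $0\le i\le M$ and scale $1\le b\le p$, an exit state $e$, an absorbing state $\partial$, and some waiting states. At a node with $i\ge1$ the chain draws $\beta\in\{0,\dots,b-1\}$ with
$$\mathrm P(\beta\le j)=2^{j+1-b},\qquad0\le j<b.$$

- If $\beta\ge1$, it passes deterministically through $2^\beta-1$ waiting states and reaches $(i-1,\beta)$ after $2^\beta$ periods.
- If $\beta=0$, its next state is $e$ with probability $\eta$, and $(i-1,p)$ otherwise.

From $e$ and from the nodes of index $0$, the chain moves to $\partial$. The pay-off is $\frac12+\frac\eta4$ at nodes of index $0$, is $\frac12$ at the other nodes and at $e$, and is $0$ elsewhere. We start at $z=(M,p)$.

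Consider the rule that stops at $e$ or at index $0$. It needs at most $M2^{p-1}\le N$ periods. Each decrement $b-\beta$ has conditional mean $\sum_{j<b}\mathrm P(\beta\le j)\le2$. Each draw of $\beta=0$ completes a run of decrements with sum $p$. Hence the expected number of zero draws is at most $2M/p$, and the probability of reaching $e$ is at most $2\eta M/p\le\frac12$. Thus
$$v_N(z)\ge\tfrac12+\tfrac\eta8=\tfrac12+2\varepsilon. \tag{13}$$

Next we show that, from any node $(i,b)$ with $i\ge1$ and with first draw $\beta$,
$$\mathrm P(Z_l=\partial)\ge\tfrac\eta2\,\mathrm P(2^\beta<l)\qquad\text{for all }l\ge1. \tag{14}$$
This is trivial for $l=1$. For $l\ge2$ let $j$ be the largest integer less than $b$ with $2^j<l$. If $j=0$, then on $\{\beta=0\}$ the chain is at $\partial$ at time $2$ with probability at least $\eta$, which gives (14).

If $j\ge1$, then $\mathrm P(\beta\le j-1)=\frac12\mathrm P(2^\beta<l)$. On $\{\beta\le j-1\}$, the delays up to and including the first zero draw are distinct powers of $2$ with sum at most $2^j-1$. By that time the chain has either reached index $0$ or had a chance $\eta$ of entering $e$. So it is at $\partial$ by time $2^j$ with conditional probability at least $\eta$, and (14) follows.

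We claim that, for every window, $B^k$ contains all nodes of index greater than $k$. This is clear for $k=0$. Assume it for $k$, and start from a node $(i,b)$ with $i\ge k+2$. All nodes of index $i-1$ belong to $B^k$ and pay $\frac12$, so $h_k(Z_l)\le\frac12$ for $1\le l\le2^\beta$. Moreover, $h_k\le\frac12+\frac\eta4$ everywhere and $h_k(\partial)=0$. By (14), for all $l\ge1$,
$$Q^lh_k(i,b)\le\tfrac12+\tfrac\eta4\,\mathrm P(2^\beta<l)-\tfrac12\,\mathrm P(Z_l=\partial)\le\tfrac12=g(i,b).$$
Hence $(i,b)\in B^{k+1}$, which proves the claim.

For $k<M$ we therefore have $h_k(z)=\frac12$, which is less than $(1-\varepsilon)v_N(z)$ by (13). So $K(N,w,\varepsilon)\ge M$, and Theorem 3 is proved. ∎

### 4.2. Discussion

For $\varepsilon\le1/64$, the worst-case number of steps is $\min\{N,\ N/w+1/\varepsilon\}$, up to a factor $O(\log^4N)$. Up to this factor, enlarging the window reduces the worst case in proportion until $w$ is of order $\varepsilon N$, and brings no further gain after that. Example 2 shows that some logarithmic dependence on the horizon remains even for $w=\infty$. We have not determined the exact power of the logarithm.

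Our results count iterations, with all expectations evaluated exactly. The work within one iteration grows with $w$, although a single simulated path provides samples of $g(Z_{\tau_l(B)})$ for all $l$ at once. Simulation error and total running time are not analysed here.
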